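# LEARNING THROUGH PRIVATE RECOMMENDATIONS CAN TAKE ACKERMANN TIME UNDER ADVERSE EQUILIBRIUM SELECTION

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that acts through recommendations may face an adversary who selects the receivers' equilibrium. In some instances, making recommendations private reduces minimax regret from linear to logarithmic without changing the known-model value. We show that privacy can also yield a learnable problem with no primitive recursive learning time. We construct one finite, one-stage game with two receivers and two models. Its public and private worst-equilibrium oracle values agree, its public minimax regret is $T/6$, and its private minimax regret is $\Theta(T/\alpha(T))$, where $\alpha$ is the inverse Ackermann function. Regret is charged at the selected equilibrium, and mechanisms may use any finite number of signals. Both privacy and unbounded signal sets are needed: in finite one-stage, two-model instances where the model does not affect receiver incentives, public or bounded signaling gives regret that is either linear or $O(T^{1-c})$ for some $c>0$.

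## 1 Introduction

When strategic receivers execute a learner's recommendations, their equilibrium determines both its payoff and its evidence. Anonymous (2027) showed that the visibility of recommendations can then decide whether learning is possible. With equal known-model values, their Theorem 1 gives linear public regret and logarithmic private regret.

That paper also proves two general dichotomies for finite model classes. Regret is linear or $O(\log T)$ under prescribed obedience with a compact mechanism class (their Theorem 7). The same holds for worst-equilibrium *guarantee* regret with finitely many mechanisms (their Proposition 32). Neither result covers the setting of the separation itself, where all finite signaling kernels are available and regret is *realized* at the selected equilibrium. Their Remark 33 observes that a selector may be unable to cause harm without revealing information, and leaves this criterion uncharacterized.

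We ask what rate learnability guarantees in that setting. For a finite game with two models, one might expect at least a polynomial saving over linear regret. We prove that no primitive recursive guarantee exists.

**An inverse-Ackermann separation.** One finite two-receiver game has matched oracle values, linear public regret, and private regret $\Theta(T/\alpha(T))$ (Theorem 1). Its private regret is sublinear, yet eventually exceeds $T/\log T$, $T/\log\log T$, and $T/\log^*T$.

**The price of hidden harm.** In this game, private signals can hold the loss below $\epsilon$ in every equilibrium that reveals sufficiently little. The best possible threshold for "sufficiently little" is the reciprocal of an Ackermann function of $\Theta(1/\epsilon)$ (Propositions 3 and 4).

**Polynomial rates for public or bounded signals.** For finite one-stage, two-model instances with model-independent receiver incentives, public signaling gives regret that is linear or $O(T^{1-c})$. The same holds with one receiver, or with a fixed bound on the number of signals (Theorem 5). Visibility therefore changes which kinds of rates can occur.

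## 2 Related Work

Finite partial monitoring admits only the regret exponents $0,1/2,2/3,1$ (Bartók et al., 2014; Lattimore & Szepesvári, 2019). For Rustichini's regret, finite games have regret $O(T^{2/3})$ (Kwon & Perchet, 2017) and can have exponent $4/7$ (Lattimore, 2022). The latter paper obtains every exponent in $[1/2,1]$ using infinite outcome spaces. Our instance is a finite table of rational numbers. We know of no earlier finite recommendation problem whose regret is sublinear without being polynomially so.

Decision-estimation coefficients trade loss against information (Foster et al., 2021), including when rewards are hidden (Foster et al., 2023). Appel & Kosoy (2025) extend them to adversarially selected observation laws and characterize power-law learnability. Lemma 2 is an elementary two-model version of this principle. Our contribution is to evaluate the tradeoff over all information structures of one game.

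Information design rests on posterior splitting and obedience (Kamenica & Gentzkow, 2011; Bergemann & Morris, 2016). Under adverse selection, higher-order beliefs also matter (Mathevet et al., 2020), and long chains of types arise through contagion (Rubinstein, 1989; Morris et al., 2024). Kuwahara et al. (2026) give conditions under which public signals can replace private ones when receivers have atomless private types, which our receivers lack. We borrow the alternating chain of types from the contagion literature and force it to branch rapidly.

Mixing probabilities serve as real variables compared by best responses, as in the gadgets of Daskalakis et al. (2009). Our use of successively sparser grids of scales follows inverse-Ackermann arguments for superconcentrators (Dolev et al., 1983) and interval chains (Alon et al., 2008). Theorem 5 uses semialgebraic asymptotics in the manner of Bewley & Kohlberg (1976).

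## 3 Model: Signals, Selection, and Regret

We use the one-stage case of the model of Anonymous (2027), with the mechanism class and regret criterion of their Theorem 1. A *finite instance* has two models $\theta\in\{-1,+1\}$ and finitely many receivers, actions, payoff states, and next states. As in that theorem, $\theta$ enters neither receiver utilities nor the prior of the payoff state.

In each episode the learner commits to a mechanism $\pi$, a kernel from a fresh payoff state to a finite set of signal profiles. Each receiver's signal includes an action recommendation. Public receivers see the whole profile, while private receivers see only their own component. Receivers then act simultaneously.

Let $X$ be the pair of payoff state and joint action. A next state is drawn as $S\sim K_\theta(\cdot\mid X)$. The learner records the signals, $X$, and $S$. It does not observe its payoff $G_\theta(X)\in[-1,0]$.

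A mechanism is $\gamma$-*obedient* if, at each positive-probability signal, following beats every other action by at least $\gamma$ when the other receivers follow. The learner must always use such a mechanism, and we assume one exists.

With one simultaneous move, the sequential equilibria are the Bayes–Nash equilibria. They form a nonempty compact set $\mathrm{Eq}(\pi)$. For $\sigma\in\mathrm{Eq}(\pi)$, define
$$
j_\theta(\sigma)=\mathbb E_\sigma G_\theta,\qquad
j^\star_\theta=\sup_{\pi\text{ obedient}}\ \min_{\sigma\in\mathrm{Eq}(\pi)}j_\theta(\sigma),\qquad
\ell_\theta(\sigma)=[j^\star_\theta-j_\theta(\sigma)]_+ .
$$
An adaptive selector chooses $\sigma_t\in\mathrm{Eq}(\pi_t)$ after each mechanism. Minimax regret at a known horizon $T$ is
$$
\mathcal R_T=\inf_{\text{learner}}\ \sup_{\theta,\ \text{selector}}\ \mathbb E\sum_{t=1}^T\ell_\theta(\sigma_t).
$$

Following Nivasch (2010), put $A_1(n)=2n$ and $A_{k+1}(n)=A_k^{(n)}(1)$, where the superscript denotes iteration. Thus $A_2(n)=2^n$, and $A_3(n)$ is a tower of $n$ twos. Set $\alpha(T)=\min\{k:A_k(3)\ge T\}$.

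## 4 A Separation at the Inverse-Ackermann Rate

The game must let an uninformed learner approach the oracle value, but only through beliefs that a very small deviation can disturb. We call it $\Gamma$.

**States.** The payoff state consists of two fair coins $Z_{-1},Z_{+1}$ and a uniform draw
$$
W\in\{\mathsf u_1,\mathsf u_2,\mathsf p_1,\mathsf p_2,\mathsf q_1,\mathsf q_2\},
$$
all independent. The values $\mathsf u_1,\mathsf u_2$ are *live*. At $\mathsf u_i$, receiver $i$ is *senior* and the other receiver is *junior*.

**Receivers.** Each of the two receivers chooses thirteen bits. From receiver $i$'s viewpoint, primes mark the other receiver's bits, and
$$
U=\mathbf 1\{W=\mathsf u_i\},\quad V=\mathbf 1\{W=\mathsf u_{3-i}\},\quad
P=\mathbf 1\{W=\mathsf p_i\},\quad Q=\mathbf 1\{W=\mathsf q_i\}+g'.
$$
A bit set to zero pays nothing. A bit set to one pays its score in Table 1, minus $2(1-e')$. Utility is the sum over bits.

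*Table 1: Scores in $\Gamma$.*

| Bit | Score | Role |
|---|---|---|
| $e,\ x,\ g$ | $0$ | switch, threshold, gate |
| $c_1$ | $Vx'-Q$ | lower comparison as junior |
| $c_2$ | $Ux'-Q$ | lower comparison as senior |
| $c_3$ | $P-Vx'$ | upper comparison as junior |
| $c_4$ | $Q-Px'$ | upper comparison in either role |
| $d_1$ | $Uc_1'\max(c_3',c_4')-P$ | test of the junior |
| $d_2$ | $Vc_2'c_4'-Q$ | test of the senior |
| $h_1$ | $d_1'+d_2'-Q$ | alarm |
| $h_2$ | $V-U$ | alarm |
| $h_3$ | $Q-P$ | alarm |
| $h_4$ | $P-V/256$ | alarm |

Receiver 1 also either abstains or bets on one of the two coins by guessing its value. Abstaining adds $0$ to its utility, a correct guess adds $1$, and an incorrect guess adds $-3$.

**Sender and dynamics.** An *alarm* occurs if the state is live and either receiver sets some $h$-bit. In a live state, the sender loses $1$ if receiver 1 bets on $Z_{-\theta}$, and loses $1/2$ if receiver 1 abstains and an alarm occurs. In all other cases its payoff is zero. The next state is informative only if a receiver opens the gate:
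$$
S\sim\mathrm{Bernoulli}\big(\tfrac12+\tfrac\theta4\max(g,g')\big).
$$

**Theorem 1** (Inverse-Ackermann separation)**.** *Fix $\gamma\in[0,1]$. In $\Gamma$, both architectures have $j_\theta^\star=0$ under both models, and these values are attained. Minimax regret satisfies*
$$
\mathcal R_T^{\mathrm{pub}}=\frac T6,\qquad
\mathcal R_T^{\mathrm{priv}}=\Theta\!\left(\frac{T}{\alpha(T)}\right).
$$

The horizon beyond which private average regret stays below $\epsilon$ is therefore $A_{\Theta(1/\epsilon)}(3)$. No primitive recursive function of $1/\epsilon$ bounds it.

A sender who knows $\theta$ reveals $Z_\theta$ and obtains the harmless bet. A sender who does not must induce abstention and prevent alarms. This fails publicly because the two receivers' $h_2$-scores sum to zero.

Privately, the sender uses the four non-live states to give each signal small posterior means $p$ of $P$ and $q$ of $Q$. The selector chooses the probability of $x=1$, which acts as a threshold. Roughly, a junior reports whether this threshold lies in its interval $[q,p]$. An alarm follows if the senior assigns that report probability at least its own $p$. Each senior must therefore be uncertain among about $1/p$ disjoint junior intervals. The second test forces the senior's lower endpoint below those of its juniors.

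Because of $h_2$, juniors must in turn serve as seniors, so this requirement repeats. Each repetition climbs one level of the Ackermann hierarchy. Alarm probability $\epsilon$ requires order $1/\epsilon$ repetitions, and hence extremely small values of $q$. The gate probability is added to $q$, so the selector can spoil these values while almost never generating evidence.

The regret criterion matters. In the same private game, prescribed pseudo-regret is zero and guarantee regret is $T/6$ (Appendix A).

## 5 The Price of Hidden Harm

The learning rate reduces to a one-episode quantity. Call $X$ *informative* if $K_{+1}(\cdot\mid X)\ne K_{-1}(\cdot\mid X)$, and let $\iota(\sigma)$ be the probability of an informative $X$. Charging the selector a price $\lambda\ge0$ for information gives
$$
\psi(\lambda)=\inf_{\pi\text{ obedient}}\ \max_{\sigma\in\mathrm{Eq}(\pi)}\Big[\max_\theta\ell_\theta(\sigma)-\lambda\,\iota(\sigma)\Big]_+ .
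$$

**Lemma 2** (Reduction to one episode)**.** *Every finite instance has a constant $C$ such that, for $T\ge2$ and $\lambda\ge0$,*
$$
\tfrac14T\,\psi(2T)\ \le\ \mathcal R_T\ \le\ T\psi(\lambda)+C\lambda\log T+3 .
$$
*This holds in either architecture, with or without a bound on the number of signals.*

In particular, realized regret in a finite instance is sublinear exactly when $\psi(\lambda)\to0$. The next two results determine the speed of this convergence in $\Gamma$.

**Proposition 3** (Unavoidable harm)**.** *For every $k\ge1$, every private mechanism in $\Gamma$, obedient or not, has an equilibrium with $\iota\le8/A_k(10)$ and alarm probability at least $1/(18k)$.*

**Proposition 4** (Attainable protection)**.** *For every even $D\ge6$, some $1$-obedient private mechanism in $\Gamma$ has the following properties. Receiver 1 abstains in every equilibrium. Every equilibrium with $\iota\le1/A_{2D+3}(10)$ has alarm probability at most $3/D$.*

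The main difficulty in Proposition 3 is interference between thresholds. A receiver sees an average over the other's signals, so a rare large threshold can overwhelm a common small one. We assign thresholds in decreasing order and arrange that any significant interference itself triggers $h_1$ (Appendix B). Proposition 4 uses a tree whose levels alternate between the two receivers (Appendix C).

## 6 Polynomial Rates under Public or Bounded Signaling

The trees in Proposition 4 grow without bound. When a bounded number of signals suffices, $\psi$ is semialgebraic and cannot decay so slowly.

**Theorem 5** (Polynomial gap)**.** *Consider a finite instance as defined in Section 3. Suppose signaling is public, or there is one receiver, or all mechanisms are restricted to a fixed number of signals. Then either $\mathcal R_T=\Theta(T)$, or $\mathcal R_T=O(T^{1-c})$ for some $c>0$.*

Within this class of instances, Theorem 1 thus uses the fewest possible receivers.

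## 7 Discussion

The logarithmic-or-linear dichotomies of Anonymous (2027) do not extend to the setting of their visibility separation, even if "logarithmic" is weakened to any primitive recursive learning time. A finite game and two statistically separated models do not control how rarely a harmful equilibrium produces evidence.

The result is asymptotic. At any practical horizon, the private regret in $\Gamma$ is effectively linear. The game is also nongeneric: the selector exploits exact indifference and weakly dominated actions, both of which sequential equilibrium permits. We make no claim for stronger refinements, nor that $T/\alpha(T)$ is the slowest possible sublinear rate.

## References

N. Alon, H. Kaplan, G. Nivasch, M. Sharir, and S. Smorodinsky. Weak ε-nets and interval chains. *Journal of the ACM*, 2008.

Anonymous. Learning controlled dynamics through obedient recommendations. Under review at ICLR, 2027.

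A. Appel and V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.

G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.

D. Bergemann and S. Morris. Bayes correlated equilibrium and the comparison of information structures in games. *Theoretical Economics*, 2016.

T. Bewley and E. Kohlberg. The asymptotic theory of stochastic games. *Mathematics of Operations Research*, 1976.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

C. Daskalakis, P. Goldberg, and C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, 2009.

D. Dolev, C. Dwork, N. Pippenger, and A. Wigderson. Superconcentrators, generalizers and generalized connectors with limited depth. *STOC*, 1983.

D. J. Foster, D. P. Foster, N. Golowich, and A. Rakhlin. On the complexity of multi-agent decision making: From learning in games to partial monitoring. arXiv:2305.00684, 2023.

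D. J. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 2011.

K. Kuwahara, S. Mikami, and Y. Yamamoto. Public vs private communication in Bayesian games. arXiv:2612.43542, 2026.

J. Kwon and V. Perchet. Online learning and Blackwell approachability with partial monitoring: Optimal convergence rates. *AISTATS*, 2017.

T. Lattimore. Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. arXiv:2202.10997, 2022.

T. Lattimore and C. Szepesvári. Cleaning up the neighborhood: A full classification for adversarial partial monitoring. *ALT*, 2019.

L. Mathevet, J. Perego, and I. Taneva. On information design in games. *Journal of Political Economy*, 2020.

S. Morris, D. Oyama, and S. Takahashi. Implementation via information design in binary-action supermodular games. *Econometrica*, 2024.

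G. Nivasch. Improved bounds and new techniques for Davenport–Schinzel sequences and their generalizations. *Journal of the ACM*, 2010. arXiv:0807.0484.

A. Rubinstein. The electronic mail game: Strategic behavior under "almost common knowledge". *American Economic Review*, 1989.

## Notation

A *type* $\tau$ is a receiver together with one of its positive-probability signals. For a quantity $f$ defined from that receiver's viewpoint, write
$$
\langle f\rangle_\tau=\mathbb E[f\,\mathbf 1\{\tau\text{ is received}\}].
$$
Abbreviate $U_\tau=\langle U\rangle_\tau$, and likewise $V_\tau,P_\tau,Q_\tau$.

The *edge* $(a,b)$ has weight $w(a,b)$, the probability of a live state with senior type $a$ and junior type $b$. Thus $\sum_bw(a,b)=U_a$, $\sum_aw(a,b)=V_b$, and the total weight is $1/3$.

Each $A_k$ is strictly increasing, with $A_k(1)=2$, $A_k(2)=4$, and $A_{k+1}(n)\ge A_k(n)\ge2n$. We need two consequences:
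$$
A_k^{(5)}(n)\le A_{k+1}(n)\qquad(n\ge10),\tag{1}
$$
$$
A_{k+2}(3)\ge\max\{A_k(10),\,2^{A_{k+1}(3)}\}\qquad(k\ge2).\tag{2}
$$
For (1), use $A_{k+1}(n)=A_k^{(5)}(A_{k+1}(n-5))$ and $2(n-5)\ge n$. For (2), use $A_{k+2}(3)=A_{k+1}(4)=A_k(A_{k+1}(3))$ and $A_{k+1}(3)\ge16$.

## A The Separation

### A.1 Obedience and Canonical Equilibria

If the other receiver sets all its bits to zero, every score is at most $1$ in every state. Setting any bit then costs at least $1$. The all-zero recommendation therefore has margin $1$ under any information structure. Abstention has margin $1$ when signals are independent of the coins. A correct bet has margin $1$ when exactly that coin is revealed.

Every mechanism also has the following *canonical equilibria* $\sigma^{\xi,\eta}$, indexed by $\eta\in[0,1]$ and a function $\xi$ from types to $[0,1]$.

1. Each type $\tau$ sets $e=1$ and independently draws $x\sim\mathrm{Bernoulli}(\xi(\tau))$ and $g\sim\mathrm{Bernoulli}(\eta)$.
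2. The $c$-bits, then the $d$-bits, then the $h$-bits are defined by setting a bit exactly when $\langle\text{score}\rangle_\tau\ge0$.
3. Receiver 1 makes an optimal betting decision.

Each score depends only on the state and on previously defined bits of the other receiver. Utilities are additive across components, so this profile is an equilibrium. It satisfies $\iota\le2\eta$.

### A.2 Proof of Theorem 1

To attain the oracle value, publicly reveal $Z_\theta$ and recommend the correct bet with all bits zero. Receiver 1 takes this bet in every equilibrium, so the sender's payoff is zero. Payoffs are nonpositive, and hence $j_\theta^\star=0$ in both architectures. It follows that every equilibrium of every mechanism satisfies
$$
\ell_{+1}(\sigma)+\ell_{-1}(\sigma)=\Pr(\text{live, bet})+\Pr(\text{abstain, alarm})\ge\Pr(\text{alarm}).\tag{3}
$$

Against a public learner, select $\sigma^{0,0}$ under both models. At each public signal the two expected $h_2$-scores sum to zero, so some receiver sets $h_2$. The alarm probability is $1/3$. The gate stays closed, so the history has the same law under both models. By (3), the two expected regrets sum to at least $T/3$, and $\mathcal R^{\mathrm{pub}}_T\ge T/6$. Choosing uniformly between the two oracle mechanisms attains this bound.

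For the private lower bound, suppose $\alpha(T)\ge3$ and put $k=\alpha(T)+1$. By (2), $A_k(10)\ge A_k(3)\ge2^T$. Proposition 3 and (3) give
$$
\psi(2T)\ge\frac1{36k}-16T2^{-T}.
$$
Lemma 2 now yields $\mathcal R_T^{\mathrm{priv}}=\Omega(T/\alpha(T))$.

For the upper bound, let $D$ be the largest even integer with $2D+6<\alpha(T)$, taking $T$ large enough that $D\ge6$. Put $\lambda=A_{2D+3}(10)$. By (2), $\lambda\le A_{2D+5}(3)$ and $2^\lambda\le A_{2D+6}(3)<T$.

Each equilibrium of the mechanism in Proposition 4 has either $\lambda\iota>1$ or loss at most $3/(2D)$ under both models. Thus $\psi(\lambda)\le3/(2D)$, and Lemma 2 gives
$$
\mathcal R_T^{\mathrm{priv}}\le\frac{3T}{2D}+O(\log^2T)=O(T/\alpha(T)).\qquad\square
$$

*The other two criteria.* Under prescribed obedience, recommending abstention and all-zero bits incurs no loss. Guarantee regret instead charges each mechanism its worst-equilibrium loss. In $\sigma^{0,1}$, every type has $Q_\tau\ge P_\tau$ and sets $h_3$. By (3), the two guarantee losses of any mechanism sum to at least $1/3$. A selector that actually plays $\sigma^{0,0}$ reveals nothing, so minimax guarantee regret is at least $T/6$. The random oracle again attains this value.

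## B Unavoidable Harm

Fix a private mechanism and $k\ge1$, and put $\eta=4/A_k(10)$. Let $\varepsilon$ be the largest alarm probability among the equilibria $\sigma^{\xi,\eta}$ as $\xi$ varies. The maximum exists because the $h$-bits are deterministic functions of finitely many types. We must show that $\varepsilon\ge1/(18k)$.

### B.1 Regular Types and Their Scales

The numbers $U_\tau,V_\tau,P_\tau,Q_\tau$ do not depend on $\xi$, and $Q_\tau\ge\eta\Pr(\tau)>0$. Call $\tau$ *regular* if
$$
V_\tau<U_\tau\qquad\text{and}\qquad Q_\tau<P_\tau<V_\tau/256 .
$$
An irregular type sets $h_2$, $h_3$, or $h_4$. Let $E$ be the set of edges with two regular endpoints. The edges outside $E$ then have total weight at most $\varepsilon$.

For regular $\tau$, define integers $n_\tau$ and $m_\tau$ by
$$
2\cdot2^{-n_\tau}\le\frac{P_\tau}{V_\tau}<4\cdot2^{-n_\tau},\qquad
2\cdot2^{-m_\tau}\le\frac{Q_\tau}{P_\tau}<4\cdot2^{-m_\tau}.\tag{4}
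$$
Regularity gives $n_\tau\ge10$ and $m_\tau\ge2$. Since $Q_\tau\ge\eta P_\tau$,
$$
m_\tau<2^{m_\tau}<4/\eta=A_k(10).\tag{5}
$$
Sums over types in this appendix range over regular types.

### B.2 The Two Tests

The first part of the next lemma says that a senior cannot predict a scale in its junior's range, even with a list of guesses. The second orders the values of $m$ along most edges.

**Lemma 6** (Threshold tests)**.**

*(a) For each regular type $\tau$, choose an integer $s_\tau$ with $\min(n_\tau,m_\tau)\le s_\tau\le m_\tau$ and a finite set $H_\tau$ of integers. Then*
$$
w\{(a,b)\in E:s_b\in H_a\}\le\varepsilon+\sum_\tau(5+|H_\tau|)P_\tau .
$$

*(b) In addition,*
$$
w\{(a,b)\in E:m_a\le m_b\}\le\varepsilon+7\sum_\tau P_\tau .
$$

*Proof.* For (a), let $E'$ be the displayed set of edges. We construct a function $\xi$ under which most of $E'$ produces an alarm.

*Choice of thresholds.* Start with $\xi\equiv0$, and call a type *active* once it has a positive value. Call a regular type $b$ *exposed* if
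$$
\langle\mathbf 1\{\text{the other receiver's type is active}\}\rangle_b\ge Q_b .
$$
Process $s=2,3,\dots,\max_bs_b$ in increasing order. At step $s$, form the bipartite graph of edges $(a,b)\in E'$ such that $s_b=s$, $a$ is not yet active, and $b$ is not yet exposed. A type appearing on both sides counts as two vertices.

Repeatedly delete any senior $a$ whose remaining incident weight is below $P_a$, and any junior $b$ whose remaining incident weight is below $4P_b$. When deletion stops, set $\xi(a)=2^{-s}$ for every surviving senior. After the last step, consider $\sigma^{\xi,\eta}$.

*Exposed types set $h_1$.* Let $b$ survive step $s$. By (4),
$$
\langle Vx'\rangle_b\ge4\cdot2^{-s}P_b\ge4\cdot2^{-m_b}P_b>Q_b,
$$
so $b$ sets $c_1$. Types activated before step $s$ have $\xi\le1/2$, and $b$ was not exposed at the start of that step. All other types have $\xi\le2^{-s}$. Therefore
$$
\langle Vx'\rangle_b\le\tfrac12Q_b+2^{-s}V_b,\qquad
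\langle Px'\rangle_b\le\tfrac12Q_b+2^{-s}P_b.\tag{6}
$$
If $s\ge n_b$, the first bound is at most $P_b$, so $b$ sets $c_3$. Otherwise $s=m_b$, and the second bound is at most $Q_b$, so $b$ sets $c_4$.

Each active $a$ has weight at least $P_a$ to surviving juniors, so it sets $d_1$. Every exposed type consequently sets $h_1$.

*Weight accounting.* Each $(a,b)\in E'$ falls into one of three cases.

1. The junior $b$ is exposed at the end. Such edges produce alarms and have total weight at most $\varepsilon$.
2. The junior is never exposed, and $a$ was active before step $s_b$. For each $b$, these edges have weight below $Q_b<P_b$.
3. The junior is never exposed, and the edge belonged to the graph at step $s_b$. Surviving juniors become exposed, because $4P_b>Q_b$. The edge was therefore removed by a deletion.

A junior is deleted at most once, which removes weight below $4P_b$. A senior is deleted at most once for each $s\in H_a$, each time removing weight below $P_a$. Adding the three cases proves (a).

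For (b), exchange the roles, so that juniors become active and seniors become exposed. Step $s$ uses the edges of $E$ with $m_a=s\le m_b$, $b$ inactive, and $a$ unexposed. Delete juniors with weight below $Q_b$ and seniors with weight below $4P_a$, and set $\xi(b)=2^{-s}$ for surviving juniors.

A surviving senior has $\langle Ux'\rangle_a\ge4\cdot2^{-m_a}P_a>Q_a$. As in (6), it also has $\langle Px'\rangle_a\le Q_a$. It therefore sets $c_2$ and $c_4$. Every active junior then sets $d_2$, and every exposed senior sets $h_1$.

A junior $b$ takes part in at most $m_b$ steps. The same accounting gives the bound $\varepsilon+5\sum_aP_a+\sum_bm_bQ_b$. Finally, $m_bQ_b<4m_b2^{-m_b}P_b\le2P_b$. $\square$

Each application of Lemma 6 uses its own equilibrium. Its conclusions involve only the mechanism and $\varepsilon$, so they can be combined freely.

### B.3 Proof of Proposition 3

We first bound the error terms in Lemma 6. Put $\Sigma_0=\sum_\tau P_\tau$ and $\Sigma_1=\sum_\tau n_\tau P_\tau$, so that $\Sigma_0\le\Sigma_1/10$. Apply part (a) with $s_\tau=\min(n_\tau,m_\tau)$ and $H_\tau=\{1,\dots,j\}$. Adding the edges outside $E$ gives
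$$
\sum_{b:\,n_b=j}V_b\le2\varepsilon+(j+5)\Sigma_0 .
$$
By (4),
$$
\Sigma_1\le4\sum_{j\ge10}j2^{-j}\big(2\varepsilon+(j+5)\Sigma_0\big)
=\frac{88}{512}\,\varepsilon+\frac{712}{512}\,\Sigma_0 .
$$
Hence $\Sigma_1\le\varepsilon/4$ and $\Sigma_0\le\varepsilon/40$. The bound in part (b) is thus at most $2\varepsilon$. So is the bound in part (a), whenever $|H_\tau|\le2n_\tau$ for all $\tau$.

Call a regular type $j$-*wide* if $m_\tau\ge A_j(n_\tau)$. Let $u_j$ be the sum of $U_\tau$ over regular types that are not $j$-wide. We prove by induction that
$$
u_j\le5j\varepsilon.\tag{7}
$$

For $j=1$, take $s_\tau=m_\tau$ and $H_\tau=\{1,\dots,2n_\tau\}$. Outside a set of weight at most $\varepsilon+2\varepsilon+2\varepsilon$, every edge belongs to $E$ and satisfies $m_a>m_b>2n_a$. Its senior is $1$-wide.

For the inductive step, observe that if $b$ is $j$-wide, then $[n_b,m_b]$ contains a value of $A_{j+1}$. Indeed, let $r\ge1$ be the largest integer with $A_{j+1}(r)<n_b$. Then
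$$
n_b\le A_{j+1}(r+1)=A_j(A_{j+1}(r))\le A_j(n_b)\le m_b .
$$
Choose this value as $s_b$, and put $s_b=m_b$ for the other regular types. Take
$$
H_a=\{A_{j+1}(1),\dots,A_{j+1}(n_a)\}.
$$

Edges whose junior is regular but not $j$-wide have total weight at most $u_j$, because $V_b<U_b$. Discard these edges, the edges outside $E$, and the two sets bounded in Lemma 6. The discarded weight is at most $u_j+5\varepsilon$. On every remaining edge, $s_b$ is a value of $A_{j+1}$ outside $H_a$, and so
$$
m_a>m_b\ge s_b>A_{j+1}(n_a).
$$
Its senior is $(j+1)$-wide, which proves (7).

By (5), no type is $k$-wide. Thus $1/3-\varepsilon\le u_k\le5k\varepsilon$, and $\varepsilon\ge1/(18k)$. An equilibrium attaining $\varepsilon$ has $\iota\le2\eta=8/A_k(10)$. $\square$

## C Attainable Protection

### C.1 A Tree of Scales

For $r\ge0$ and $n\ge10$, we define a tree $\mathcal T_r(n)$ of height $r$ and an integer $F_r(n)$. Each node $v$ carries a number $p_v$ and a finite set $\mathcal Q_v$. The root always has $p=2^{-n}$.

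The tree $\mathcal T_0(n)$ is a single node with $\mathcal Q=\{2^{-3n}\}$, and $F_0(n)=3n+2$. To construct $\mathcal T_{r+1}(n)$, put
$$
N=2^{n+1},\qquad n_1=n,\qquad n_{l+1}=F_r(n_l),\qquad L=n_{N+1}.
$$
Attach $\mathcal T_r(n_1),\dots,\mathcal T_r(n_N)$ below a new root, and set
$$
\mathcal Q_{\mathrm{root}}=\{2^{-3nl}:1\le l\le2^L\},\qquad F_{r+1}(n)=3n2^L+2 .
$$

The least element of $\mathcal Q$ at the root of $\mathcal T_r(n)$ is $4\cdot2^{-F_r(n)}$. The following properties follow from the definitions, the last by induction on $r$.

- **(T1)** $p_v\le2^{-10}$, and $q\le p_v^2/2$ for all $q\in\mathcal Q_v$.
- **(T2)** A nonleaf $v$ has $2/p_v$ children $v'$, whose intervals $[\min\mathcal Q_{v'},\,3p_{v'}]$ are pairwise disjoint.
- **(T3)** The intervals $[q,\,6q/p_v]$, for $q\in\mathcal Q_v$, are pairwise disjoint. If $v'$ is a child of $v$, then $|\mathcal Q_v|>1/\min\mathcal Q_{v'}$.
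- **(T4)** Throughout $\mathcal T_r(n)$, the numbers of children, the sizes $|\mathcal Q_v|$, and the values $1/q$ are at most $2^{F_r(n)}$.

We also need the growth bound
$$
F_r(n)\le A_{2r+2}(n).\tag{8}
$$
For $r=0$ this is $3n+2\le2^n$. Suppose it holds for $r$, and put $k=2r+2$ and $B=A_{k+1}$. Since $N+n\le2^{2^n}\le B^{(2)}(n)$,
$$
L\le A_k^{(N)}(n)\le A_k^{(N)}(B(n))=B(N+n)\le B^{(3)}(n).
$$
As $L\ge n\ge10$, we obtain $F_{r+1}(n)\le2^{2^L}\le B^{(5)}(n)\le A_{k+2}(n)$ by (1).

### C.2 The Mechanism

Use the tree $\mathcal T_D(10)$. The signals are the pairs $(v,q)$ with $q\in\mathcal Q_v$, together with a null signal. Pairs at even depths belong to receiver 1, and those at odd depths to receiver 2.

Let $\mu(v)$ be the probability that a uniformly random descent from the root visits $v$. For $0\le j<D$, put $\omega_j=2(D+j)/(9D^2)$. If $v$ has depth $j$ and $v'$ is its child, join $a=(v,q)$ to $b=(v',q')$ with weight
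$$
w(a,b)=\frac{\omega_j\,\mu(v')}{|\mathcal Q_v|\,|\mathcal Q_{v'}|}.
$$

For each such edge, give the signal pair $\{a,b\}$ the following joint probabilities with $W$:

- probability $w(a,b)$ with $\mathsf u_i$, where $i$ owns $a$;
- for each of the two endpoints, say $(\tilde v,\tilde q)$ owned by receiver $i$, probability $p_{\tilde v}\,w(a,b)$ with $\mathsf p_i$ and probability $\tilde q\,w(a,b)$ with $\mathsf q_i$.

This uses probability $1/6$ in state $\mathsf u_2$, probability $1/6-1/(9D)$ in state $\mathsf u_1$, and less than $1/6$ in each other state. With all remaining probability, both receivers get the null signal.

Signals are independent of the coins and always recommend abstention and all-zero bits. By Appendix A.1, the mechanism is $1$-obedient, and receiver 1 abstains in every equilibrium.

### C.3 Proof of Proposition 4

Fix an equilibrium with $\iota\le1/A_{2D+3}(10)$. The term $-2(1-e')$ is nonpositive. Hence a type sets a bit with positive probability only if that bit's expected score is nonnegative. This is the only equilibrium property we use.

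*The gate has little effect.* Let $\tau=(v,q)$ have depth $j$, and write $M_\tau=U_\tau+V_\tau$. With $\omega_{-1}=\omega_D=0$,
$$
U_\tau=\frac{\omega_j\mu(v)}{|\mathcal Q_v|},\qquad V_\tau=\frac{\omega_{j-1}\mu(v)}{|\mathcal Q_v|}.
$$
Put $f=F_D(10)$, so that $f\ge D+32$. By (T4),
$$
qM_\tau\ge\frac2{9D}\,2^{-f(D+2)}\ge2^{-f^2}.
$$
By (8) and (1), $2^{f^2}\le2^{2^f}\le A_{2D+2}^{(3)}(10)\le A_{2D+3}(10)$. Thus $\langle g'\rangle_\tau\le\iota\le qM_\tau$. The construction now gives
$$
P_\tau=p_vM_\tau,\qquad qM_\tau\le Q_\tau\le2qM_\tau,\qquad
\langle Px'\rangle_\tau=p_v\langle(U+V)x'\rangle_\tau.\tag{9}
$$

*Comparison bits.* Suppose $1\le j\le D-1$, so that $M_\tau/3\le V_\tau<U_\tau$. Define
$$
\bar x=\langle Vx'\rangle_\tau/V_\tau,\qquad \bar y=\langle Ux'\rangle_\tau/U_\tau .
$$
By the product form of $w$, the number $\bar x$ depends only on the parent of $v$, and $\bar y$ depends only on $v$. From (9), we obtain necessary conditions for $\tau$ to set each comparison bit:
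$$
c_1:\ \bar x\ge q,\qquad c_2:\ \bar y\ge q,\qquad c_3:\ \bar x\le3p_v,\qquad c_4:\ \max(\bar x,\bar y)\le6q/p_v .
$$
By (T1), $6q/p_v\le3p_v$. Therefore $c_1\max(c_3,c_4)=1$ requires $\bar x\in[\min\mathcal Q_v,3p_v]$, and $c_2c_4=1$ requires $\bar y\in[q,6q/p_v]$.

*Test bits.* Suppose $2\le j\le D-2$. The children of $v$ share one value of $\bar x$. By (T2), at most one child has a type that ever plays $c_1\max(c_3,c_4)=1$. That child carries a fraction $p_v/2$ of $U_\tau$. The $d_1$-score of $\tau$ is therefore at most $p_vU_\tau/2-p_vM_\tau<0$.

Likewise, the types of the parent of $v$ share one value of $\bar y$. By (T3), at most one of them ever plays $c_2c_4=1$, and it carries a fraction less than $q$ of $V_\tau$. The $d_2$-score of $\tau$ is below $qV_\tau-qM_\tau\le0$. Hence $d_1=d_2=0$ at these depths.

*Alarm bits.* Suppose $3\le j\le D-3$. In every state, $\tau$ is paired only with types at adjacent depths. Its $h_1$-score is thus $-Q_\tau<0$. The other three scores are negative because
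$$
V_\tau<U_\tau,\qquad Q_\tau\le p_v^2M_\tau<P_\tau,\qquad P_\tau\le3V_\tau/1024<V_\tau/256 .
$$

An alarm therefore requires either the null signal or an edge whose senior has depth in $\{0,1,2,D-3,D-2,D-1\}$. The null signal has live probability $1/(9D)$, and each $\omega_j$ is below $4/(9D)$. The alarm probability is at most $25/(9D)<3/D$. $\square$

## D The Reduction and the Polynomial Gap

### D.1 Proof of Lemma 2

For the lower bound, assume $\psi(2T)>0$. After each mechanism, select an equilibrium maximizing $\max_\theta\ell_\theta-2T\iota$, using the same rule under both models. For each size of signal set the maximizers form a semialgebraic correspondence, so the rule can be chosen measurable. The selected equilibrium has $\max_\theta\ell_\theta\ge\psi(2T)$ and, since losses are at most one, $\iota\le1/(2T)$.

Couple the runs under the two models so that they agree until the first informative $X$. With probability at least $1/2$, none occurs within $T$ episodes. On that event the two regrets sum to at least $T\psi(2T)$. One model therefore has expected regret at least $T\psi(2T)/4$.

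For the upper bound, choose $\rho\in(0,1)$ with
$$
\sum_s\sqrt{K_{+1}(s\mid X)K_{-1}(s\mid X)}\le\rho
$$
for every informative $X$. Put $N=\lceil\log T/\log(1/\rho)\rceil$. Play a mechanism within $1/T$ of the infimum defining $\psi(\lambda)$ until $N$ informative episodes have occurred, or until time runs out. Then choose the model maximizing $\prod_tK_\theta(S_t\mid X_t)$, and use a mechanism within $1/T$ of its oracle value.

Each first-phase episode has loss at most $\psi(\lambda)+1/T+\lambda\iota(\sigma_t)$. The expected sum of $\iota(\sigma_t)$ over this phase equals the expected number of its informative episodes, which is at most $N$. The phase therefore costs at most $T\psi(\lambda)+1+\lambda N$.

Let $N_t$ count informative episodes through time $t$. Under model $\theta$ and any selector,
$$
\rho^{-N_t}\prod_{r\le t}\sqrt{K_{-\theta}(S_r\mid X_r)/K_\theta(S_r\mid X_r)}
$$
is a nonnegative supermartingale starting at one. A wrong choice requires it to reach $\rho^{-N}\ge T$. By Ville's inequality, this has probability at most $1/T$. The second phase thus costs at most $2$ in expectation. $\square$

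### D.2 Proof of Theorem 5

We use two standard facts of real algebraic geometry (Bochnak et al., 1998). First, a set defined by a first-order formula over the ordered field of reals is semialgebraic. Second, a semialgebraic function that tends to zero at infinity is $O(\lambda^{-c})$ for some $c>0$.

With a fixed number of signals, obedience and equilibrium are polynomial conditions on finitely many real variables. The functions $j_\theta$ and $\iota$ are polynomials in those variables, and the two oracle values are real constants. Hence $\psi$ is semialgebraic.

Public signaling reduces to this case. An equilibrium is then a separate choice of Nash equilibrium at each signal, and obedience is also checked signal by signal. For fixed $\lambda$,
$$
\max_{\sigma\in\mathrm{Eq}(\pi)}\big[-j_\theta(\sigma)-\lambda\iota(\sigma)\big]=\mathbb E\,\phi_{\theta,\lambda}(\beta)
$$
for some function $\phi_{\theta,\lambda}$ of the public posterior $\beta$. The objective defining $\psi(\lambda)$ equals $\max_\theta[j_\theta^\star+\mathbb E\phi_{\theta,\lambda}(\beta)]_+$.

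Suppose there are $d$ payoff states. By Carathéodory's theorem, we can reweight at most $d+2$ of the signals while preserving the means of $\beta$, $\phi_{+1,\lambda}(\beta)$, and $\phi_{-1,\lambda}(\beta)$. The result is an obedient public mechanism with the same objective. Thus $\psi$ is again semialgebraic. With one receiver, private and public signaling coincide.

In each case $\psi$ is nonnegative and nonincreasing. If its limit is positive, Lemma 2 gives linear regret. Otherwise $\psi(\lambda)=O(\lambda^{-c})$ for some $c>0$, and taking $\lambda=\sqrt T$ gives $\mathcal R_T=O(T^{1-c/2}+\sqrt T\log T)$. $\square$
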